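# Limit Theorems for Empirical and Poisson Processes on the Lower Layers of the Square

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\nu_n$ be the normalized empirical process of $n$ independent uniform points in the unit square, and $S_n$ its supremum over all lower layers. This class is too large for the uniform central limit theorem: $S_n$ is known to be of order $(\log n)^{3/4}$. We prove that
$$S_n-ES_n-\nu_n(\Delta)\to0\quad\text{almost surely,}$$
where $\Delta$ is the triangle below the antidiagonal. So the centered supremum obeys both the central limit theorem and the law of the iterated logarithm.

The remainder, multiplied by $(\log n)^{1/4}$, has a non-Gaussian limit law. The boundary of a maximizing layer converges in law to a random curve when its distance from the antidiagonal is multiplied by $(\log n)^{1/2}$. These two limits are unchanged if the points carry bounded i.i.d. weights with second moment 1, which covers random up-right matching. The central limit theorem extends to continuous positive densities for which a variational problem has a unique solution.

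## 1. Introduction

A set $A\subset I^2=[0,1]^2$ is a *lower layer* if with each point $(u,v)$ it contains $[0,u]\times[0,v]$. Let $\mathcal C$ be the class of these sets and $\Delta=\{u+v\le1\}$. Let $\zeta_1,\zeta_2,\dots$ be independent with law $P$, which is uniform on $I^2$ except in Theorem 5. Let $\xi,\xi_1,\xi_2,\dots$ be bounded i.i.d. real weights, independent of the points, with $E\xi^2=1$ and $E\xi=\mu$. Put
$$Z_n(A)=\sum_{i\le n}\xi_i1_A(\zeta_i)-n\mu P(A),\qquad \nu_n=n^{-1/2}Z_n,\qquad S_n=\sup_{A\in\mathcal C}\nu_n(A).$$

For $\xi\equiv1$, $\nu_n$ is the empirical process. For $\xi=\pm1$ with equal probabilities we get the up-right matching problem of Karp, Luby and Marchetti-Spaccamela (1984). Indeed, match as many plus points as possible to distinct minus points below and to the left of them. By Hall's theorem, $n^{1/2}S_n$ plus points are left over.

Dudley (1982) showed that the lower layers of the square, which just fail the uniform central limit theorem, also fail the law of the iterated logarithm. His bounds place the growth exponent of $S_n$, as a power of $\log n$, between $1/2$ and $1$. The exponent is $3/4$, by Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). Our question is what limit theorems hold in place of those that fail.

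**Theorem 1.** *Almost surely,*
$$S_n-ES_n-\nu_n(\Delta)\to0\quad\text{and}\quad\sup_{A\in\mathcal C}|\nu_n(A)|-ES_n-|\nu_n(\Delta)|\to0 .$$
*Hence, with $\sigma_0^2=\frac12-\frac14\mu^2$, $S_n-ES_n$ converges in law to $N(0,\sigma_0^2)$, and*
$$\limsup_{n\to\infty}\ \pm(S_n-ES_n)/(2\log\log n)^{1/2}=\sigma_0\quad a.s.$$

The size of the class shows in the next term. Use the coordinates $t=(1+u-v)/2$, $x=(u+v-1)/2$. Apart from points on the edges of the square, a closed lower layer is a set $\{x\le h(t)\}$, where $h$ is 1-Lipschitz on $[0,1]$ and $h(0)=h(1)=0$. The triangle $\Delta$ has $h=0$. Let $h_n$ describe any measurably chosen closed lower layer $A_n$ with $\nu_n(A_n)\ge S_n-n^{-1/2}$.

**Theorem 2.** *There are a constant $0<a<\infty$, a random variable $\chi$ and a random continuous function $\Gamma$, not depending on the law of $\xi$, with the following properties. If $\theta_n=\frac23a\log n$, then $ES_n\sim2^{1/2}\theta_n^{3/4}$, and*
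$$\Big(\nu_n(\Delta),\ \ 2^{-1/2}\theta_n^{1/4}\big(S_n-ES_n-\nu_n(\Delta)\big),\ \ \theta_n^{1/2}h_n\Big)\to(G,\chi,\Gamma)$$
*in law in $\mathbb R\times\mathbb R\times C[0,1]$. Here $G$ is $N(0,\sigma_0^2)$ and independent of $(\chi,\Gamma)$. All moments of the second coordinate converge.*

Theorem 2 is the main result. It comes from a limit theorem for Poisson processes in which the ends of the boundary vary.

Let $Y$ be a Poisson process of intensity 1 in the $(t,x)$-plane, its points weighted by independent copies of $\xi$, minus $\mu$ times Lebesgue measure. A *path* is a continuous function $h$ on an interval $[s,t]$. For $Y$, or any other noise or density, write
$$Y(h)=\int1_{\{s<u\le t\}}\big(1_{\{x\le h(u)\}}-1_{\{x\le0\}}\big)\,Y(du,dx).$$
Let $\mathbb D$ be the set of pairs $p=(s,x)$, $q=(t,y)$ with $s<t$. Write $Y[p,q]$ for $Y(h)$ when $h$ is the segment from $p$ to $q$. Call 1-Lipschitz paths *admissible*, and let $L(p,q)$ be the supremum of $Y(h)$ over admissible paths from $p$ to $q$. With $\mathbf e=(1,0)$, set
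$$m(T)=EL(0,T\mathbf e),\qquad\tau(T)=m(T)/T,\qquad b(T)=T\tau(T)^{-1/3},\qquad w(T)=T\tau(T)^{-2/3}.$$
Let $W_T$ be the image of $Y/b(T)$ under $(t,x)\mapsto(t/T,x/w(T))$, and let
$$L_T(p,q)=\big\{L\big((Ts,w(T)x),(Tt,w(T)y)\big)-(t-s)m(T)\big\}/b(T).$$

A function $F$ on $\mathbb D$ is *superadditive* if $F(p,r)\ge F(p,q)+F(q,r)$. A *geodesic* of $F$ is a path along which equality always holds.

**Theorem 3.** *As $T\to\infty$, $(W_T,L_T)$ converges in law to $(W,\mathcal L)$, where $W$ is white noise and $\mathcal L$ is continuous and superadditive. The convergence is finite-dimensional for $W_T$ and uniform on compact subsets of $\mathbb D$ for $L_T$. The field $\mathcal L$ is a measurable function of $W$, the same for all laws of $\xi$. Each given pair in $\mathbb D$ is almost surely joined by exactly one geodesic.*

*There is an $a>0$ such that $\tau(T)\sim(\frac43a\log T)^{3/4}$ and, for each $\ell>0$, the field $\ell^{-1}\mathcal L(\ell p,\ell q)-a(t-s)\log\ell$ has the law of $\mathcal L$.*

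In Theorem 2, $\chi=\mathcal L(0,\mathbf e)$ and $\Gamma$ is the geodesic from $0$ to $\mathbf e$. Neither is trivial:

**Theorem 4.** *We have $E\chi=0$, and $\Gamma\not\equiv0$ a.s. For some $c,C>0$ and all large $u$,*
$$e^{-Cu^{3/2}}\le\Pr\{\chi>u\}\le e^{-cu^{3/2}},\qquad\Pr\{\chi<-u\}\le\exp(-ce^{u/a}).$$

In particular the law of $\chi$ is not normal, Gumbel or Tracy–Widom.

*Remarks.* Formally, $\mathcal L$ is the maximum of $W(h)-\frac12\int h'^2$ less an infinite constant. This Gaussian problem, with a small-scale cut-off, was studied by Otto, Palmieri and Wagner (2025). They found the leading term of the maximum and proved tightness of the maximizers. Otto and Palmieri (2026) located the maximum up to a bounded error and suggested that a renormalized limit exists. For the ratio of white noise to perimeter, Cheng, Otto and Palmieri (2026) found the leading term, of the form $(\frac43a^*\log T)^{3/4}$, and bounded the standard deviation by $C(\log T)^{-1/4}\log\log T$. Cheng, Otto, Palmieri and Wachtel (2026) carried the leading term over to minimax matching. These works give no limit law, and we do not use their results.

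The lower layer problem contains no quadratic penalty. The penalty is produced by the small scales, with a coefficient $\tau(T)$ that tends to infinity. We control it, with no loss of logarithms, by an exact inequality, Lemma (2.5).

The last theorem allows other laws $P$.

**Theorem 5.** *Let $P$ have a continuous positive density $f$ on $I^2$, written as a function of $(t,x)$. For admissible $h$ from $0$ to $\mathbf e$ let*
$$J(h)=\int_0^1\{f(t,h(t))(1-h'(t)^2)\}^{1/2}dt .$$
*If $J$ has exactly one maximizer, bounding the layer $A^*$, then $S_n-ES_n-\nu_n(A^*)\to0$ in probability.*

Up to a reflection, $J$ is the functional of Deuschel and Zeitouni (1995) for increasing subsequences. The value of $a$, and the analogue of Theorem 2 for convex sets in $\mathbb R^3$, are left open.

Theorem 3 is proved in Sects. 2–4, Theorems 1, 2 and 4 in Sect. 5, and Theorem 5 in Sect. 6.

## 2. Lemmas: Hyperbolic Rotations and Fluctuation Bounds

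In this section $c,C>0$ depend only on the law of $\xi$, and $\|\cdot\|_k$ is the $L^k$ norm. Put $\sigma(t)=\tau(t)^{-1/3}$, so that $b=t\sigma$, $w=t\sigma^2$ and $b^2=tw$.

All our suprema are of jointly measurable variables over Suslin sets, and so are measurable after completion. For fixed endpoints, every admissible path is a uniform limit from above of paths in one countable family, and $Y(h)$ converges along such approximations. So a supremum over a relatively open set of admissible paths is a countable supremum. Nearly maximizing paths can be chosen measurably.

A *Lorentz map* is a composition of a translation and a hyperbolic rotation
$$H_\beta(t,x)=(t\cosh\beta+x\sinh\beta,\ x\cosh\beta+t\sinh\beta).$$
These maps preserve area, orientation and admissibility, a symmetry familiar from increasing subsequences (Aldous and Diaconis, 1995). Now $Y(h)-Y[p,q]$ is the signed mass enclosed between $h$ and its chord. So the field $L(p,q)-Y[p,q]$ is Lorentz invariant in law, jointly with $Y$. Its value at $(p,q)$ has the law of $L(0,\rho\mathbf e)$, where
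$$\rho=\rho(p,q)=((t-s)^2-(y-x)^2)^{1/2}.$$
We have
$$m\ge0,\qquad m(s+t)\ge m(s)+m(t),\qquad m(\lambda t)\ge\lambda^2m(t)\quad(0\le\lambda\le1).\tag{2.1}$$
For the last inequality, note that $m(t)$ is the expected supremum over $\mathcal C$ at intensity $t^2/2$. Keep each point with probability $\lambda^2$ and use Jensen's inequality. Taking complements and reflecting in the center of the square shows that $m$ and $ES_n$ are unchanged when $\xi$ is replaced by $-\xi$.

We use three known results. First, for symmetric signs, $ES_n$ lies between two positive multiples of $(\log n)^{3/4}$ for $n\ge2$ [12, 15, 16]; see also [4]. It follows that, for all our weights,
$$c\le\frac{\tau(t)}{(\log t)^{3/4}}\le C\quad(t\ge2),\qquad\Big\|\sup_{\mathcal C}|Z_n|\Big\|_k\le C_kn^{1/2}(\log2n)^{3/4}.\tag{2.2}$$
Indeed, symmetrizing changes the expected supremum by a bounded factor. The contraction principle then compares the weights with signs, the lower comparison using only the points with $|\xi_i|\ge1/2$. The bounded differences inequality gives the higher moments.

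Second, let $M$ be a countable supremum of sums of independent centered variables bounded by 1, each sum having variance at most $A$. Klein and Rio (2005) prove that
$$\Pr\{|M-EM|>u\}\le2\exp(-u^2/(2A+4EM+3u)).$$
This passes to Poisson processes by binomial approximation. So if $M$ is the supremum of $Y(h)$ over countably many admissible paths from $0$ to $t\mathbf e$ with $\int|h|\le A$, then
$$\|M-EM\|_k\le C(kA)^{1/2}\quad\text{whenever }A\ge\max(k,m(t)).\tag{2.3}$$

Third, segments define a Vapnik–Červonenkis class. By the maximal inequality for such classes [17, Theorem 2.14.1] and the same concentration bound, if $R$ is a rectangle of area $A\ge k$, symmetric about the $t$-axis, then
$$\Big\|\sup_{p,q\in R}|Y[p,q]|\Big\|_k\le C(kA)^{1/2}.\tag{2.4}$$
Also $W_T[\cdot,\cdot]$ converges in law, locally uniformly, to the continuous field $W[\cdot,\cdot]$ [17, Sect. 3.5].

The next lemma takes the place of the shear identity that is available for quadratic energies (Dembin, Elboim, Hadas and Peled, 2024).

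(2.5) **Lemma.** *Let $0\le R<\min(s,t-s)$. With $h$ ranging over admissible paths from $0$ to $t\mathbf e$,*
$$E\sup\{Y(h):h(s)>R\}\le m\big((t^2-4R^2)^{1/2}\big)\le m(t)-m(2R^2/t).$$
*The same holds for $h(s)<-R$.*

*Proof.* We cut the plane along a vertical ray and open the cut. Move $(s,R)$ to the origin, so that the endpoints become $p=(-s,-R)$ and $q=(t-s,-R)$. A path $h$ under consideration passes through some $(0,z)$ with $z>0$. Its left and right parts, like those of the broken line $p0q$, lie in the convex cones
$$V_-=\{(u,x):u\le0,\ x\ge u\},\qquad V_+=\{(u,x):u\ge0,\ x\ge-u\}.$$

Let $\tanh\beta=2R/t$. Apply $H_{-\beta}$ to $V_-$ and $H_\beta$ to $V_+$. The images lie in $\{u\le0\}$ and $\{u\ge0\}$ respectively. Carry the weighted points along, and fill the rest of the plane with independent ones. This gives a copy $Y'$ of $Y$.

The two images of $(0,z)$ are $(\mp z\sinh\beta,z\cosh\beta)$. Joining them horizontally gives an admissible path $h'$ from $p'=H_{-\beta}p$ to $q'=H_\beta q$. We have
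$$Y'(h')-Y'(p'0q')=Y(h)-Y(p0q)+Y'(\Theta_z),$$
where $\Theta_z$ is the triangle spanned by the origin and the horizontal segment. This triangle lies between the two image cones, so $E(Y'(\Theta_z)\mid Y)=0$.

By Jensen's inequality the expected supremum is at most $m(\rho(p',q'))$. The times of $p'$ and $q'$ differ by
$$t\cosh\beta-2R\sinh\beta=(t^2-4R^2)^{1/2}\le t-2R^2/t.$$
Now use (2.1). The other case is the mirror image. Q.E.D.

For a path on $[0,t]$ let $\bar h=t^{-1}\int|h|$.

(2.6) **Lemma.** *Let $k\ge2$ and $t\ge t_0(k)$. Write $L=L(0,t\mathbf e)$, $m=m(t)$, $b=b(t)$, $w=w(t)$. Every random admissible path $h$ from $0$ to $t\mathbf e$ satisfies*
$$\|\bar h\|_{2k}+\sup_s\|h(s)\|_{2k}\le Cw\big(k^{1/3}+\|(m-Y(h))^+/b\|_k^{1/2}\big).$$
*Moreover $\|L-m\|_k\le Ck^{2/3}b$.*

*Proof.* Fix $s$. For $r=1,2,4,\dots$ let
$$V_r=\sup\{Y(g):g(s)>rw,\ \bar g<5rw\},$$
omitting those $r$ for which there is no such admissible path. By (2.1) and (2.2), $m(2r^2w^2/t)\ge r^2m(t\sigma^4)\ge2cr^2b$. So (2.5) and (2.3) give
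$$EV_r\le m-2cr^2b,\qquad\Pr\{V_r-EV_r\ge cr^2b\}\le(Ck/r^3)^k .$$
Let $r^*$ be the largest $r$ for which the last event occurs, or $0$ if there is none. Summing over $r$ gives $\|r^*\|_{2k}\le Ck^{1/3}$.

Suppose that $rw<h(s)\le2rw$ and $h(s)\ge\bar h/2$. Then $Y(h)\le V_r$, so either $r\le r^*$ or $cr^2b\le m-Y(h)$. Negative values are treated alike. Hence the stated bound holds for
$$h^*(s)=|h(s)|1\{|h(s)|\ge\bar h/2\}.$$
Since $|h(s)|\le h^*(s)+\bar h/2$, we have $\bar h\le2t^{-1}\int h^*$. Minkowski's inequality gives the first assertion.

Let $v=\|L-m\|_k/b$, which is finite, and choose $\gamma$ with $Y(\gamma)\ge L-1$. Then $\|\bar\gamma\|_{2k}\le r_0w/2$, where $r_0=C(k^{1/3}+v^{1/2})\ge1$. Put $M_j=\sup\{Y(g):\bar g<2^jr_0w\}$, and let $j^*$ be the least $j\ge0$ with $\bar\gamma<2^jr_0w$. Then $\Pr\{j^*\ge j\}\le2^{-2kj}$.

On $\{j^*\le j\}$, which has probability at least $15/16$, we have $|L-M_j|\le1$. So by (2.3) a median $L_0$ of $L$ is within $C(2^jr_0)^{1/2}b$ of $EM_j$. By Hölder's inequality,
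$$\|L-L_0\|_k\le1+\sum_{j\ge0}2^{-j}\|M_j-L_0\|_{2k}\le C(kr_0)^{1/2}b .$$
Thus $v\le Ck^{2/3}+Ck^{1/2}v^{1/4}$, whence $v\le Ck^{2/3}$. Q.E.D.

(2.7) **Lemma.** *If $2\le t\le t'\le2t$, then $|\tau(t')-\tau(t)|\le C\sigma(t)$.*

*Proof.* Take $\lambda\in(1.9,2)$ with $\lambda=2(1-\lambda^{-5})$, and let $\kappa=\lambda^{-5}$. Then $5\kappa/(1-\kappa)<1/4$. Let $t$ be large, $b=b(t)$, $w=w(t)$ and $s=(1-\kappa)t$, so that $2s=\lambda t$.

Take a path from $0$ to $2s\mathbf e$ within 1 of the supremum. Let $z$ be its height at time $s$, and $\hat z$ a nearest point of $w\mathbb Z$. By (2.6), $\|\hat z\|_8\le Cw$. Let $L'$ be formed from a process equal to $Y$ up to time $s$ and independent of $Y$ afterwards. Then
$$L(0,(s,z))+L'((s,z),(t,\hat z))\le L'(0,(t,\hat z)).$$

Given $Y$, the second term on the left has mean at least $m(\kappa t)(1-w^2/(\kappa t)^2)\ge m(\kappa t)-Cb$, by (2.1). For fixed $i$, the variable $L'(0,(t,iw))$ has mean at most $m(t)$. By (2.6) its standard deviation is at most $Cb(1+|i|)^{1/2}$, the last factor coming from the chord. So the right side has mean at most
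$$m(t)+Cb\sum_i(1+|i|)^{1/2}\Pr\{\hat z=iw\}^{1/2}\le m(t)+Cb .$$

The second half of the path is treated in the same way. We get $m(\lambda t)\le2m(t)-2m(\kappa t)+Cb$. For $\delta(t)=\tau(\lambda t)-\tau(t)$ this says
$$\delta(t)\le\frac{\kappa}{1-\kappa}\sum_{i=1}^5\delta(\lambda^{-i}t)+C(\log t)^{-1/4}.$$
As $m(t)\le Ct^2$, $\tau$ is bounded on bounded sets. So induction gives $\delta(t)\le C(\log(2+t))^{-1/4}$ for all $t>0$. Hence $\tau(\lambda^{-i}t)\ge\tau(t)-Ci^2\sigma(t)$ for $t\ge2$ and $i\ge0$.

Any $t'\in[t/2,2t]$ can be written $\sum_{i\ge0}n_i\lambda^{-i}t$ with $n_i\in\{0,1,2\}$. Superadditivity gives $m(t')\ge t'\tau(t)-Ct\sigma(t)$. Exchanging $t$ and $t'$ finishes the proof. Q.E.D.

Now rescale. Write $b=b(T)$ and $\varepsilon=w(T)/T$, so that $m(T)/b=\varepsilon^{-2}$ is of order $\log T$. Put
$$Q(p,q)=\frac{(y-x)^2}{2(t-s)},\qquad X_T=L_T-W_T[\cdot,\cdot]+Q,\qquad c_T(\ell)=\frac{\tau(\ell T)-\tau(T)}{\sigma(T)} .$$
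Thus $EL_T(0,\ell\mathbf e)=\ell c_T(\ell)$. By (2.7),
$$|c_T(\ell)-c_T(\ell')|\le C(1+|\log(\ell/\ell')|)\quad\text{for }\ell,\ell'\in[T^{-1/2},T].$$
If the chord from $p$ to $q$ has bounded slope $v$, and $r=(t-s)(1-\varepsilon^2v^2)^{1/2}$, then
$$\varepsilon^{-2}(t-s)-Q=\varepsilon^{-2}r+O(\varepsilon^2(t-s)),\qquad EX_T(p,q)=rc_T(r)+O(\varepsilon^2(t-s)).\tag{2.8}$$
Let $B_\ell$ be the set of pairs $p,q\in[-4\ell,4\ell]^2$ with $t-s\ge\ell$.

(2.9) **Lemma.** *For all $\ell>0$ and $k\ge2$,*
$$\limsup_{T\to\infty}\Big\|\sup_{B_\ell}|X_T-c_T(\ell)(t-s)|\Big\|_k\le Ck^{2/3}\ell .$$

*Proof.* We may take $k\ge8$. By (2.4), and since $Q\le C\ell$ on $B_\ell$, it suffices to bound the superadditive function $F=L_T-c_T(\ell)(t-s)$.

Take fixed $p,q\in[-6\ell,6\ell]^2$ with slope at most 50 in absolute value and $t-s=\delta\ell$, where $\delta\ge\varepsilon^4$. For large $T$, (2.4), (2.6) and (2.8) give
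$$\|F(p,q)\|_k\le Ck^{2/3}\delta^{1/2}\ell .$$

Now let $p,q\in[-5\ell,5\ell]^2$ vary, with $t-s\ge\ell$. For $j\ge3$ obtain $p_j$ by rounding the coordinates of $p$ down to multiples of $2^{-j}\ell$ and then adding $3\cdot2^{-j}\ell$ to the time. Define $q_j$ in the same way with time reversed. Let $j_0$ be least with $2^{-j_0}\le\varepsilon^3$. Apply superadditivity along
$$p,\ p_{j_0},\dots,p_3,\ q_3,\dots,q_{j_0},\ q.$$
There are at most $C4^j$ possible links at level $j$. Each has slope at most 50 in absolute value and duration of order $2^{-j}\ell$. So the maxima of $|F|$ over these links have a sum of norm at most
$$C\sum_j4^{j/k}2^{-j/2}k^{2/3}\ell\le Ck^{2/3}\ell.$$
On the two end links use the segment. Thus $F(p,p_{j_0})\ge W_T[p,p_{j_0}]-C\varepsilon\ell$, and (2.4) applies. This bounds $F$ from below.

The upper bound on $B_\ell$ now follows from
$$F(p,q)\le F(-5\ell\mathbf e,5\ell\mathbf e)-F(-5\ell\mathbf e,p)-F(q,5\ell\mathbf e).\qquad\text{Q.E.D.}$$

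## 3. Lemmas: Compactness and Limit Fields

An *action* is a function $\mathcal A$ from paths to $[-\infty,\infty)$ which is additive under concatenation. Its *value* at $(p,q)$ is its supremum over paths from $p$ to $q$. For example, $L_T$ is the value of the action $\mathcal A_T$ which equals $W_T(h)-\varepsilon^{-2}(t-s)$ on $\varepsilon^{-1}$-Lipschitz paths and $-\infty$ on others.

For $F$ continuous and superadditive, let $F(h)$ be the infimum of $\sum F(p_i,p_{i+1})$ over finite partitions of the path $h$, as in Dauvergne, Ortmann and Virág (2022). This is an upper semicontinuous action. A path from $p$ to $q$ is a geodesic just when $F(h)=F(p,q)$.

Compactness will come from the bound
$$|F(p,q)+Q(p,q)|\le K(t-s)^{1/3}(1+|p|+|q|).\tag{3.1}$$

(3.2) **Lemma.** *Let $\mathcal A_n$ be actions with values $F_n$. Suppose that, for one $K$, (3.1) holds for $F_n$ on each compact subset of $\mathbb D$ when $n$ is large enough.*

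a) *Paths $h_n$ with endpoints in a compact subset of $\mathbb D$ and $\inf\mathcal A_n(h_n)>-\infty$ are uniformly bounded and equicontinuous.*

b) *If $(p_n,q_n)\to(p,q)\in\mathbb D$, then $F_n(p_n,q_n)-F_n(p,q)\to0$.*

c) *Let $F_n\to F$ locally uniformly. If $h_n\to h$, then $\limsup\mathcal A_n(h_n)\le F(h)$. For each $h$ there are $h_n\to h$, with the same endpoints, such that $\mathcal A_n(h_n)\to F(h)$.*

d) *In case c), let $\Phi$ be a bounded continuous function of paths from $p$ to $q$. Then $\sup(\mathcal A_n+\Phi)\to\max(F(\cdot)+\Phi)$. Sequences attaining the supremum within $o(1)$ are relatively compact, and their limit points are maximizers. In particular $F$ has geodesics.*

*Proof.* a) Let $h_n$ run from $p_n$ to $q_n$. Fix $p^-$ and $q^+$ on the $t$-axis, at least one unit before and after all the times concerned. For any point $z$ of $h_n$,
$$\mathcal A_n(h_n)\le F_n(p^-,z)+F_n(z,q^+)-F_n(p^-,p_n)-F_n(q_n,q^+).$$
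If $z$ has height $\pm M$, the right side is at most $C(1+M)-cM^2$ for large $n$. So for a large fixed $M$, the paths eventually avoid these heights and hence stay between them.

Next let $z,z'$ be points of $h_n$ whose times differ by between $\delta$ and $2\delta$. The same inequality, with $F_n(z,z')+F_n(z',q^+)$ in place of $F_n(z,q^+)$, gives $Q(z,z')\le C$ for $n\ge n(\delta)$. Two times within $\delta$ of each other are both at such a distance from a third. So $h_n$ oscillates by at most $C\delta^{1/2}$ on intervals of length $\delta$.

b) Take nearly maximizing paths from $p_n$ to $q_n$, which are bounded by a). Replace their parts before time $s+\delta$ and after time $t-\delta$ by nearly maximizing paths from $p$ and to $q$. By (3.1) the loss is at most $C\delta^{1/3}+o(1)$. The reverse comparison is the same.

c) The first statement follows by fixing a partition. For the second we may assume $F(h)>-\infty$. Join the points of a partition of $h$ by nearly maximizing paths for $\mathcal A_n$, and let the mesh tend to 0 slowly. Then $\liminf\mathcal A_n(h_n)\ge F(h)$, and $h_n\to h$ by a).

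d) This follows from a) and c). Q.E.D.

Arguing by contradiction from b) gives a uniform form. Given $K$, $\eta>0$ and a compact set in $\mathbb D$, there are $\delta>0$ and a larger compact set with this property: any value satisfying (3.1) on the larger set varies by at most $\eta$ over distances $\delta$ on the smaller.

Let $F$ be continuous and superadditive, have geodesics, and satisfy (3.1). For a bounded measurable function $\phi$ on $\mathbb R^2$ with compact support, let $F^\phi$ be the value of the action $F(h)+\phi(h)$. Applying (3.2) to this constant sequence of actions, and using upper semicontinuity, gives
$$F^\phi(h)=F(h)+\phi(h).\tag{3.3}$$

Let $\mathcal G$ be the group of maps $g(t,x)=(t_0+t,\ x_0+x+vt)$. Let $W$ be white noise and $\mathcal L$ a random continuous function on $\mathbb D$, and put $X=\mathcal L-W[\cdot,\cdot]+Q$. Call $(W,\mathcal L)$ a *landscape* if the following hold.

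i) $\mathcal L$ is superadditive, and every pair is joined by a geodesic.

ii) The restrictions of $(W,\mathcal L)$ to non-overlapping time intervals are independent.

iii) The law of $(W,X)$ is invariant under $\mathcal G$.

iv) For some constants $K_0$ and $c(\ell)$, all $\ell>0$ and all $k\ge2$,
$$\Big\|\sup_{B_\ell}|X-c(\ell)(t-s)|\Big\|_k\le K_0k^{2/3}\ell.$$

v) For $\phi$ as above, the law of $(W+\phi,\mathcal L^\phi)$ has density $\exp(W(\phi)-\frac12\int\phi^2)$ with respect to that of $(W,\mathcal L)$. Here $W(\phi)=\int\phi\,dW$.

The landscape *in the frame* $(g,\ell)$ is the one with noise $A\mapsto\ell^{-1}W(g(\ell A))$ and with $X$ replaced by
$$\ell^{-1}X(g(\ell p),g(\ell q))-c(\ell)(t-s).$$
It has the same $K_0$, it has $c(1)=0$, and its law does not depend on $g$. Its field differs from $\ell^{-1}\mathcal L(g(\ell p),g(\ell q))$ by a term of the form $\psi(q)-\psi(p)$. So geodesics correspond.

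For $g\in\mathcal G$ and $\lambda=(1-\varepsilon^2v^2)^{-1/2}$, the map
$$g_T(t,x)=(t_0+\lambda(t+\varepsilon^2vx),\ x_0+\lambda(x+vt))$$
is a Lorentz map written in the rescaled coordinates, and $g_T\to g$. It preserves the quantity $r$ in (2.8). So the law of $(W_T,X_T)$ is invariant under $g_T$, up to a nonrandom error in $X_T$ which tends to 0 locally uniformly.

(3.4) **Lemma.** *The least $K$ for which $L_T$ satisfies (3.1) on a given compact set has $\limsup_TEK\le C$, with $C$ independent of the set. A landscape, in any frame, satisfies (3.1) on all of $\mathbb D$ with $EK\le C(K_0)$. Hence $L_T$ is asymptotically tight, with continuous limits, and the frames of a landscape form a tight family.*

*Proof.* Let $\ell\le R$ and $R\ge1$ be powers of 2. Consider the pairs with $\ell<t-s<3\ell$ and $R/2\le1+|p|+|q|\le R$. They are covered by the interiors of $C(R/\ell)^3$ sets $gB_\ell$, with $t_0,x_0\in\ell\mathbb Z$ and $v\in\mathbb Z$.

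By (2.4), (2.9) and invariance, the supremum of $|L_T+Q|$ on each $g_TB_\ell$ has $L^{36}$ norm asymptotically at most $C(\ell R)^{1/2}\log2R$. A compact set needs only finitely many of these sets, so
$$\limsup_TEK\le C\sum_R\sum_{\ell\le R}\frac{(R/\ell)^{1/12}(\ell R)^{1/2}\log2R}{\ell^{1/3}R}<\infty .$$
For a landscape, $|c(2\ell)-c(\ell)|\le CK_0$ because $(0,2\ell\mathbf e)\in B_\ell\cap B_{2\ell}$. So the same proof applies. Tightness follows from the uniform form of (3.2b). Q.E.D.

(3.5) **Lemma.** *Every limit in law of $(W_T,L_T)$ along a sequence $T\to\infty$ is a landscape with $E\mathcal L(0,\mathbf e)=0$.*

*Proof.* Properties ii)–iv) and the mean follow from the independence, invariance and moment bounds above. Use an almost surely convergent representation [17, Theorem 1.10.4]. The limit satisfies (3.1) with a finite random $K$. So (3.2) applies to $\mathcal A_T$, with $K+1$, and gives i).

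For v), multiply the intensity of the points at rescaled position $z$ with weight $\xi$ by $1+\xi\phi(z)/b$. Leave the centering unchanged, and call the resulting fields $W_T^*$ and $L_T^*$. The likelihood ratio is $\exp(W_T(\phi)-\frac12\int\phi^2+o(1))$ in probability. Its second moment is $\exp\int\phi^2$. So the finite-dimensional laws of $(W_T^*,L_T^*)$ converge to those of the tilted law in v).

On the other hand, the new process can be obtained from the old by adding and deleting points, $O(b)$ of them per unit of rescaled area. Then $W_T^*-W_T$ has mean density $\phi$, because $E\xi^2=1$, and its total variation has bounded mean density. On a set of area $A$, both have variance $O(A/b)$.

Cover the support of $\phi$ by $O(\varepsilon^{-4})$ grid squares of side $\varepsilon^2$. The absolute deviations from the means, summed over the squares, have expectation $O(\varepsilon^{-2}b^{-1/2})\to0$. An $\varepsilon^{-1}$-Lipschitz path meets squares of total area $O(\varepsilon)$. So $W_T^*(h)-W_T(h)-\phi(h)\to0$ in probability, uniformly over such paths.

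By (3.2d), the finite-dimensional laws of $(W_T^*,L_T^*)$ therefore also converge to those of $(W+\phi,\mathcal L^\phi)$. Q.E.D.

(3.6) **Lemma.** *In a landscape, a given pair $(p,q)$ almost surely has only one geodesic.*

*Proof.* Let $\phi$ be the indicator of a rectangle with rational corners. The convex function $\lambda\mapsto\mathcal L^{\lambda\phi}(p,q)$ has at most countably many points of non-differentiability. By Fubini's theorem it is a.s. differentiable at some fixed $\lambda$. By (3.3) and v), it is then a.s. differentiable at 0. So $\phi(\gamma)$ is the same for all geodesics $\gamma$. These countably many functionals separate paths. Q.E.D.

## 4. Proof of Theorem 3

We must show that all the limits in (3.5) agree.

(4.1) **Proposition.** *Let $(W,\mathcal L)$ and $(W,\mathcal L')$ be landscapes, conditionally independent given $W$. Then almost surely $\mathcal L-\mathcal L'$ is a nonrandom multiple of $t-s$.*

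The plan of characterizing subsequential limits by axioms, and of forcing a geodesic through a chosen region by shifting the noise, comes from Gwynne and Miller (2021) on the Liouville quantum gravity metric. Here a submartingale shows that $\mathcal L-\mathcal L'$ has a derivative along a geodesic. If $\mathcal L-\mathcal L'$ stayed random on small scales, forcing would contradict this.

Properties ii), iii) and v) hold for the triple $(W,\mathcal L,\mathcal L')$. Indeed, ii) says that, given $W$, the restrictions of $\mathcal L$ are independent, each with a law depending only on the noise in its own strip. Properties iii) and v) say that the conditional law given $W$ commutes with the transformation concerned. All three statements pass to products of conditional laws.

In this section constants may depend on the two landscapes. Let $\gamma$ be the $\mathcal L$-geodesic from $0$ to $\mathbf e$, and let $\ell=1/N=2^{-j}$.

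A *cell* is a triple of integers $\alpha=(i,y,y')$ with $0\le i<N$. Its time interval is $[i\ell,(i+1)\ell]$. Its frame is the one in which $(i\ell,y\ell)$ and $((i+1)\ell,y'\ell)$ become $0$ and $\mathbf e$. Let $z_i=\lfloor\gamma(i\ell)/\ell\rfloor$. The $N$ cells $(i,z_i,z_{i+1})$ are said to be *visited*.

The next lemma bounds the bias of the visited cells. It is a form of the binning and counting argument in [14].

(4.2) **Lemma.** *There is a $C_1$, independent of $j$, with the following property. Suppose each $U_\alpha\ge0$ depends only on the triple in the time interval of $\alpha$, and $Ee^{U_\alpha}\le2$. Then*
$$E\sum_{\alpha\text{ visited}}U_\alpha\le C_1N .$$

*Proof.* For integer sequences $y$ with $y_0=y_N=0$ let
$$y_i''=y_{i-1}-2y_i+y_{i+1},\qquad\pi(y)=\prod_{0<i<N}c_0e^{-|y_i''|/4},$$
where $1/c_0=\sum_{n\in\mathbb Z}e^{-|n|/4}$. The second differences determine $y$, so $\sum\pi(y)\le1$. If random variables $H(y)$ satisfy $Ee^{H(y)}\le e^M$, Jensen's inequality gives
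$$E\{H(z)+\log\pi(z)\}\le\log E\sum_y\pi(y)e^{H(y)}\le M.\tag{4.3}$$

Consider points $p,r,q$ at times $(i-1)\ell,i\ell,(i+1)\ell$, with heights $\ell x,\ell x^*,\ell x'$, such that
$$x\in[y_{i-1},y_{i-1}+1],\qquad x'\in[y_{i+1},y_{i+1}+1],\qquad\mathcal L(p,q)=\mathcal L(p,r)+\mathcal L(r,q).$$
Let $V_i(y)$ be the supremum of $|x-2x^*+x'|$ over them.

To bound it, pass to a frame in which $x,x'\in[0,1]$ and the time step is 1. With $F=X+W[\cdot,\cdot]$, the equality reads
$$\tfrac14(x-2x^*+x')^2=F(p,r)+F(r,q)-F(p,q).$$
For $x^*\in[n,n+1]$, the supremum of the right side has $L^k$ norm at most $C(k^{2/3}+(k|n|)^{1/2})$. Taking $k=c|n|^3$ shows that equality occurs there with probability at most $Ce^{-c|n|^3}$. So $Ee^{V_i(y)}\le C$.

For fixed $y$, the $V_i(y)$ with $i$ even are independent, as are those with $i$ odd. By the Cauchy–Schwarz inequality, (4.3) applies to $H=\frac12\sum V_i$ with $M=CN$. Since $|z_i''|\le V_i(z)+2$, we get $E\sum|z_i''|\le CN$. Hence $-E\log\pi(z)\le CN$.

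Now apply (4.3) to $H(y)=\sum_iU_{(i,y_i,y_{i+1})}$. Q.E.D.

*Proof of* (4.1). Let $D=\mathcal L-\mathcal L'$ and $d_j=\ell^{-1}ED(0,\ell\mathbf e)$. Write $\gamma_i=(i\ell,\gamma(i\ell))$, and put
$$D_j(u)=\ell^{-1}D(\gamma_i,\gamma_{i+1})\quad\text{for }i\ell\le u<(i+1)\ell .$$

*Step 1: $D_j$ converges.* Along $\gamma$, $\mathcal L$ is additive and $\mathcal L'$ is superadditive. So $D_j$ is a submartingale on $\Omega\times[0,1)$, for the filtration generated by $\Omega$ and the dyadic intervals.

For a cell $\alpha$ let $R_\alpha$ be the supremum of $|\ell^{-1}D(p,q)-d_j|$ over those $p,q$ which in its frame lie in $\{0\}\times[0,1]$ and $\{1\}\times[0,1]$. The law of $R_\alpha$ depends only on $j$, and $\|R_\alpha\|_k\le Ck^{2/3}$ by iv). So (4.2) gives
$$E\int_0^1|D_j-d_j|\,du\le C.$$
As $E\int D_j\ge d_0$, we have $d_j\ge d_0-C$. Exchanging $\mathcal L$ and $\mathcal L'$ gives $d_j\le d_0+C$. Thus $D_j$ is bounded in $L^1$ and converges almost everywhere.

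*Step 2: $\ell^{-1}D(0,\ell\mathbf e)-d_j\to0$ in probability.* Suppose not. These variables are centered and bounded in $L^2$, and the frames are tight. So there are $\eta,\delta\in(0,\frac14)$ and an infinite set $\mathcal J$ such that, for $j\in\mathcal J$ and for each sign,
$$\Pr\big\{\pm\big(2^jD((0,x),(2^{-j},y))-d_j\big)>\eta\ \text{ for all }|x|,|y|\le\delta2^{-j}\big\}\ge\eta.\tag{4.4}$$

Let $n=2^r\ge16$, to be fixed below, and take $j$ with $j+r\in\mathcal J$. Work in the frame of a cell $\alpha$ at level $j$. Let $I_k=[k/n,(k+1)/n]$ and $\omega=\delta/n$.

For odd $k$ with $3\le k\le n-3$, call $I_k$ *high* or *low* if the event in (4.4), at level $j+r$ and moved to $I_k\times\{0\}$, occurs with the sign $+$ or $-$. That event concerns endpoints within $\omega$ of the axis of the frame. By ii) and iii), both kinds of interval occur except with probability at most $2(1-\eta)^{n/2-2}$.

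We pin the geodesic on the even intervals. Let $\Sigma=I_2\cup I_4\cup\dots\cup I_{n-2}$. Let $\psi(x)$ equal 1 for $|x|\le\omega/4$, equal 0 for $|x|\ge\omega/2$, and be linear in between. Put $\phi(t,x)=\Lambda1_\Sigma(t)\psi'(x)$. For paths defined on all of $[0,1]$,
$$\phi(h)=-\Lambda\int_\Sigma(1-\psi(h(t)))\,dt\le0 .$$

*Claim.* Given $n$ and $K$, there is a $\Lambda$ with the following property. Suppose that $\alpha$ is visited and that, in its frame, $\mathcal L$ satisfies (3.1) for times in $[0,1]$. Then any $\mathcal L^\phi$-geodesic $\gamma^*$ with the endpoints of $\gamma$ satisfies
$$|\gamma^*(k/n)|\le\omega\quad\text{for }3\le k\le n-2.\tag{4.5}$$

To prove this, first let $h$ be a path on $[u',u'']\subset[0,1]$ with $|h(u')|,|h(u'')|\le1$ and $\mathcal L(h)\ge-M$. By (3.1), for $u'<u<u''$,
$$\frac{(h(u)-h(u'))^2}{2(u-u')}+\frac{(h(u)-h(u''))^2}{2(u''-u)}\le M+CK(1+|h(u)|).$$
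So there is a $\kappa(M)\in(0,1/n)$, depending also on $K$ and $\omega$, such that $h$ moves by at most $\omega/4$ within time $\kappa(M)$ of either end.

Take an integer $n'>1/\kappa(3K)$. Form $\hat\gamma$ by replacing $\gamma$ on $[0,1]$ by a chain of geodesics through the points $(i/n',0)$, $0<i<n'$. The inner links have action at least $-3K$, so they stay within $\omega/4$ of the axis. Thus $\phi(\hat\gamma)=0$. Since $\gamma(0),\gamma(1)\in[0,1]$ in this frame, (3.1) gives $\mathcal L(\hat\gamma)\ge\mathcal L(\gamma)-M_1$, where $M_1$ depends only on $K$ and $n'$. By (3.3),
$$\mathcal L(\gamma^*)+\phi(\gamma^*)\ge\mathcal L(\gamma)-M_1 .$$

This has two consequences. The set of times in $\Sigma$ with $|\gamma^*|>\omega/2$ has measure at most $M_1/\Lambda$. Also $\gamma^*$, and hence every piece of it, is within $M_1$ of being maximal for $\mathcal L$.

Let $M=M_1+5K+1$ and choose $\Lambda>M_1/\kappa(M)$. For each of our odd $k$ there are then times $u'$ before $I_k$ and $u''$ after it, both within $\kappa(M)$ of $I_k$, at which $|\gamma^*|\le\omega/2$. By (3.1) the piece between them has $\mathcal L$-action at least $-M$. So $|\gamma^*|\le3\omega/4$ at both ends of $I_k$, proving the claim.

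Let $E_\alpha$ be the event that, in the frame of $\alpha$, there are both high and low intervals, (3.1) holds for $\mathcal L$ at times in $[0,1]$, and $W(\phi)\le K'$. Choose in turn $n$, $K$ (by (3.4)), $\Lambda$ (by the claim) and $K'$, all independent of $j$ and $\alpha$, so that $\Pr(E_\alpha^c)\le e^{-2C_1}$. Lemma (4.2) with $U_\alpha=2C_11_{E_\alpha^c}$ gives
$$\sum_\alpha\Pr(E_\alpha\cap\{\alpha\text{ visited}\})\ge N/2 .$$

Let $F_\alpha$ be the event that there are both high and low intervals and that $\gamma$ itself satisfies (4.5). The shift by $\phi$ does not change $D$ within the odd intervals. So by the claim it maps $E_\alpha\cap\{\alpha\text{ visited}\}$ into $F_\alpha$, up to a null set. By v),
$$\Pr(F_\alpha)\ge\exp\Big(-K'-\tfrac12\int\phi^2\Big)\Pr(E_\alpha\cap\{\alpha\text{ visited}\}).$$
Hence $\sum_\alpha\Pr(F_\alpha)\ge cN$, with $c>0$ independent of $j$.

For cells with the same time interval, the events $F_\alpha$ are disjoint. Indeed, in units of $\ell$, two axes differ by a nonzero affine function with integer values at 0 and 1. At one of the times $3/n$ and $1-2/n$ this difference has absolute value at least $1/2>2\omega$.

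On $F_\alpha$, $D_{j+r}$ exceeds $d_{j+r}+\eta$ on one interval $I_k$ and is below $d_{j+r}-\eta$ on another. But $D_j$ is constant on the cell. So for infinitely many $j$, the set $\{|D_{j+r}-D_j|>\eta\}$ has measure at least $c/n$ in $\Omega\times[0,1)$. This contradicts Step 1.

*Step 3: conclusion.* By Step 2, iii) and tightness of the frames, $R_\alpha\to0$ in probability as $j\to\infty$. Since $\|R_\alpha\|_k\le Ck^{2/3}$, we have $Ee^{\lambda R_\alpha}\to1$ for every $\lambda$. So (4.2) now gives $E\int|D_j-d_j|\to0$. Therefore
$$D(0,\mathbf e)\le\int_0^1D_j\,du=d_j+o(1)\quad\text{in probability.}$$
Exchanging $\mathcal L$ and $\mathcal L'$ gives the reverse inequality. So $D(0,\mathbf e)$ is a.s. constant.

Applying this in every frame, $D$ is a nonrandom continuous function of $t-s$. This function is subadditive, by considering $\mathcal L$-geodesics, and superadditive, by considering $\mathcal L'$-geodesics. Hence it is linear. Q.E.D.

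Now take two limits as in (3.5), possibly for different weights, and couple them conditionally independently given $W$. Both have mean 0 at $(0,\mathbf e)$, so they are equal by (4.1). Thus $(W_T,L_T)$ converges, and the limit does not depend on $\xi$. As $\mathcal L$ equals a conditionally independent copy of itself, it is a measurable function of $W$. Geodesics are unique by (3.6).

Let $c(\ell)=\ell^{-1}E\mathcal L(0,\ell\mathbf e)=\lim_Tc_T(\ell)$. By uniqueness, $\ell^{-1}\mathcal L(\ell p,\ell q)-c(\ell)(t-s)$ has the law of $\mathcal L$. Hence $c(\ell\ell')=c(\ell)+c(\ell')$. As $c$ is continuous, $c(\ell)=a\log\ell$ for some $a$.

Finally $c_T(2)\to a\log2$ means that
$$\tau(2T)^{4/3}-\tau(T)^{4/3}\to\tfrac43a\log2 .$$
So $\tau(T)^{4/3}/\log T\to\frac43a$, and $a>0$ by (2.2). This proves Theorem 3.

## 5. Proof of Theorems 1, 2 and 4

*Proof of Theorem 2.* Let $N$ be Poisson with mean $n$, independent of the sample, and let $T=(2n)^{1/2}$. Dilate the $(t,x)$ coordinates by $T$. Then $Z_N+(N-n)\mu P$ becomes the restriction of $Y$ to the square with diagonal from $0$ to $T\mathbf e$. Write $L=L(0,T\mathbf e)$, $b=b(T)$ and $w=w(T)$.

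For an admissible path $h$ bounding the layer $A$, put $H(h)=Z_n(A)-Z_n(\Delta)$. Then
$$|H(h)-Y(h)|\le R+B\bar h,\qquad R=2\sup_{\mathcal C}|Z_N-Z_n|,\qquad B=T|N-n|/n .$$
Here $\|B\|_k\le C_k$. Conditioning on $N$ and using (2.2) gives $\|R\|_k\le C_kn^{1/3}$.

Let $h$ be the dilated boundary of $A_n$, and choose $\gamma$ with $Y(\gamma)\ge L-1$. Both $L-Y(h)$ and $|\sup H-L|$ are at most
$$2+2R+B(\bar h+\bar\gamma).\tag{5.1}$$
By (2.6), $\|\bar\gamma\|_{2k}\le C_kw$. The same lemma shows that the finite number $x=\|\bar h\|_{2k}/w$ satisfies $x\le C_k(1+xw/b)^{1/2}$. As $w/b\to0$, $x$ is bounded. So (5.1) is $o(b)$ in every $L^k$. Consequently $n^{1/2}ES_n=m(T)+o(b)$, and
$$\big\|n^{1/2}b^{-1}(S_n-ES_n-\nu_n(\Delta))-L_T(0,\mathbf e)\big\|_k\to0.\tag{5.2}$$

Also the rescaled path $\tau(T)^{2/3}h_n$ maximizes $\mathcal A_T$ within $o(1)$ in probability. By Theorem 3, an almost surely convergent representation and (3.2d), it converges in law to $\Gamma$, jointly with $(W_T,L_T)$. Since $\tau(T)\sim\theta_n^{3/4}$ and $n^{1/2}/b=2^{-1/2}\tau(T)^{1/3}$, the normalizations are as stated. Moments converge by (5.2) and (2.6).

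It remains to prove independence. Up to $o(1)$ in probability,
$$\nu_n(\Delta)=n^{-1/2}\sum_{i\le N}(\xi_i1_\Delta(\zeta_i)-\mu/2).$$
This Poisson sum has variance $\sigma_0^2$. For bounded $\phi$ with compact support, its covariance with $W_T(\phi)$ is $O(b/n^{1/2})\to0$. By the finite-dimensional central limit theorem, its limit $G$ is normal and independent of $W$. As $\mathcal L$ is a function of $W$, $G$ is independent of $(\chi,\Gamma)$. Q.E.D.

*Proof of Theorem 1.* Let $\Xi_n=n^{1/2}(S_n-ES_n-\nu_n(\Delta))$. By (5.2) and (2.6),
$$\|\Xi_n\|_k\le C_kn^{1/2}(\log n)^{-1/4}.$$
Let $n_j=\lceil\exp(j^{1/3})\rceil$, so that $n_{j+1}-n_j\le Cn_j(\log n_j)^{-2}$. Put
$$M_j=\max_{n_j\le n\le n_{j+1}}\ \sup_{\mathcal C}|Z_n-Z_{n_j}| .$$
Doob's inequality and (2.2) give $\|M_j\|_k\le C_kn_j^{1/2}(\log n_j)^{-1/4}$. Within the block, $|\Xi_n-\Xi_{n_j}|\le2M_j+EM_j$. Hence
$$E\max_{n_j\le n\le n_{j+1}}|n^{-1/2}\Xi_n|^{13}\le Cj^{-13/12}.$$
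This is summable, which proves the first assertion.

Apply it also to $-\xi$, for which $ES_n$ is the same, and take the larger of the two suprema. This gives the second assertion. The rest follows from the classical limit theorems for $\nu_n(\Delta)$. Q.E.D.

*Proof of Theorem 4.* The mean is given by (3.5), and the upper bound on $\Pr\{\chi>u\}$ by iv).

Divide the segment from $0$ to $\mathbf e$ into $N$ equal parts. By superadditivity and scaling,
$$\chi\ge N^{-1}(\chi_1+\dots+\chi_N)-a\log N,$$
where the $\chi_i$ are independent copies of $\chi$. They have exponential moments, so $\Pr\{\chi<-1-a\log N\}\le e^{-cN}$. This gives the left tail. On $\{\Gamma\equiv0\}$ equality holds for every $N$, while the right side tends to $-\infty$ in probability. So that event is null.

Finally let $z=(\frac12,u^{1/2})$. Then
$$\chi\ge W[0,z]+W[z,\mathbf e]-2u+X(0,z)+X(z,\mathbf e).$$
The sum of the $W$ terms is normal with variance $u^{1/2}/2$. It exceeds $5u$ with probability at least $e^{-Cu^{3/2}}$. Each $X$ term has the law of $(\chi-a\log2)/2$, so it is below $-u$ with doubly exponentially small probability. This gives the lower bound. Q.E.D.

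## 6. Non-Uniform Densities

To prove Theorem 5, extend $f$ to a bounded positive continuous function on the plane. Poissonize as in Sect. 5, with $T=(2n)^{1/2}$. This changes expected suprema by $O(T)=o(m(T))$.

By Jensen's inequality, expected suprema increase with the intensity. If the density had a constant value $f_0$, the expected supremum between points $p,q$ (before dilation) would be $m(Tf_0^{1/2}\rho(p,q))$. Divided by $m(T)$, this tends to $f_0^{1/2}\rho(p,q)$.

Let $h$ be admissible from $0$ to $\mathbf e$, and let $p_i=(i/k,h(i/k))$. By bounded convergence,
$$\sum_if(p_i)^{1/2}\rho(p_i,p_{i+1})\to J(h)\quad\text{as }k\to\infty.$$
Optimizing separately between consecutive $p_i$ therefore gives
$$\liminf_nE\sup_{\mathcal C}Z_n/m(T)\ge J(h).$$

Conversely, take any admissible path within $\eta$ of $h$. Its $i$th piece extends, by two segments, to an admissible path from $p_i-\eta\mathbf e$ to $p_{i+1}+\eta\mathbf e$. By the maximal inequality behind (2.4), these segments contribute $O(kT)$. Take $k$ large and then $\eta$ small. We find that each $h$ has neighborhoods over which the expected supremum of $Z_n$, divided by $m(T)$, has upper limit at most $J(h)$ plus as small an amount as we please.

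Let $\mathcal U$ be the open uniform ball of radius $\delta$ about the maximizer of $J$. Its complement among the admissible paths is compact. So it is covered by finitely many neighborhoods whose upper limits are strictly below $\max J$.

By the bounded differences inequality, $S_n=\sup_{\mathcal U}\nu_n$ except with probability at most $C\exp(-c\tau(T)^2)$, where $c,C$ depend on $\delta$. Both variables have $L^2$ norm $O(\tau(T))$, so their difference tends to 0 in $L^1$.

By the Klein–Rio inequality, $\sup_{\mathcal U}\nu_n-\nu_n(A^*)$ has variance at most $C'\delta+o(1)$, with $C'$ independent of $\delta$. Therefore
$$\limsup_nE|S_n-ES_n-\nu_n(A^*)|\le(C'\delta)^{1/2}.$$
Letting $\delta\to0$ proves Theorem 5.

## References

1. Aldous, D., Diaconis, P.: Hammersley's interacting particle process and longest increasing subsequences. Probab. Theory Related Fields **103**, 199–213 (1995)
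2. Cheng, X., Otto, F., Palmieri, M.: Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726 (2026)
3. Cheng, X., Otto, F., Palmieri, M., Wachtel, A.: A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680 (2026)
4. Coffman, E.G., Jr., Shor, P.W.: A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. SIAM J. Discrete Math. **4**, 48–57 (1991)
5. Dauvergne, D., Ortmann, J., Virág, B.: The directed landscape. Acta Math. **229**, 201–285 (2022)
6. Dembin, B., Elboim, D., Hadas, D., Peled, R.: Minimal surfaces in random environment. arXiv:2401.06768 (2024)
7. Deuschel, J.-D., Zeitouni, O.: Limiting curves for i.i.d. records. Ann. Probab. **23**, 852–878 (1995)
8. Dudley, R.M.: Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. Z. Wahrscheinlichkeitstheorie verw. Gebiete **61**, 355–368 (1982)
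9. Gwynne, E., Miller, J.: Existence and uniqueness of the Liouville quantum gravity metric for $\gamma\in(0,2)$. Invent. Math. **223**, 213–333 (2021)
10. Karp, R.M., Luby, M., Marchetti-Spaccamela, A.: A probabilistic analysis of multidimensional bin packing problems. Proc. 16th ACM Symposium on Theory of Computing, 289–298 (1984)
11. Klein, T., Rio, E.: Concentration around the mean for maxima of empirical processes. Ann. Probab. **33**, 1060–1077 (2005)
12. Leighton, T., Shor, P.: Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica **9**, 161–187 (1989)
13. Otto, F., Palmieri, M.: Quantitative homogenization of the maximal action of curves in a Brownian potential. arXiv:2604.27519 (2026)
14. Otto, F., Palmieri, M., Wagner, C.: On minimizing curves in a Brownian potential. arXiv:2503.12471 (2025)
15. Rhee, W.T., Talagrand, M.: Exact bounds for the stochastic upward matching problem. Trans. Amer. Math. Soc. **307**, 109–125 (1988)
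16. Shor, P.W.: The average-case analysis of some on-line algorithms for bin packing. Combinatorica **6**, 179–200 (1986)
17. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. New York: Springer 1996
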